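\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1in]{geometry}

\newcommand{\dd}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Kc}{K_{\mathrm c}}
\newcommand{\av}[1]{\langle #1\rangle}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{plain}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\title{When Does a Delayed Power Cap Lock a Fleet?\\
Short Proofs of the Sign Law and of the\\ Lorentzian Onset Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Training jobs behind one power cap slow each other through a delayed throttle.
Le Roux Tardif reduced this interaction to a Kuramoto--Sakaguchi model with
synchronizing coefficient $a_1=-\sin(\bar\omega\tau)$ and stated an onset theorem
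for that model: no stable coherence if $a_1<0$, and a stable locked cluster above
$\Kc=2/[\pi a_1g(0)]$ if $a_1>0$, where $g$ is the density of iteration rates. We
give short elementary proofs and one correction. Reduce: for a common two-level
waveform, a narrow rate spread and a gentle, nearly linear throttle, averaging each
phase over one iteration gives the coupling function, with an explicit error uniform
in the number $N$ of jobs. Repel: in the first-harmonic model with $a_1<0$, a volume
identity bounds the long-time mean of the squared order parameter by $1/N$, for all
rates and almost all initial phases. Lock: in the same model with $a_1>0$ and an
infinite Lorentzian fleet, one Riccati equation gives $\Kc$ and the nonlinear
stability of the order parameter under independent phase kicks and under
displacement of a small fraction of the jobs. For general symmetric unimodal $g$ the
formula for $\Kc$ is false: if $0<a_1<1$, an average of two centred Lorentzians of
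different widths has no steady locked state just above $\Kc$. For arbitrary $g$ we
prove instead that a stable cluster exists above a sufficient coupling proportional
to the rate spread.
\end{abstract}

%======================================================================
\section{Introduction}\label{sec:intro}

\paragraph{The phenomenon.}
A training job draws much power while it computes and little while it communicates.
The swings of $N$ jobs add up to order $\sqrt N$ when their phases are independent,
and to order $N$ when they lock. Le Roux Tardif \cite{lrt} proposed that a shared cap
can decide between these outcomes, since it slows the computing jobs in response to
the total load measured a time $\tau$ earlier.

\paragraph{From the mechanism to the theorem.}
Two statements carry that analysis. The \emph{sign law} \cite[Prop.~1]{lrt} says that
for iteration rates near $\bar\omega$ the fundamental of the averaged interaction has
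synchronizing coefficient $a_1=-\sin(\bar\omega\tau)$. The \emph{onset theorem}
\cite[Prop.~3]{lrt} concerns the model that retains this fundamental, with coupling
$K$ and a symmetric unimodal rate density $g\in C^2$, $g''(0)<0$. It asserts:
\begin{enumerate}[label=(\roman*),itemsep=1pt]
\item if $a_1<0$, incoherence is the only stable branch, whatever $K>0$;
\item if $a_1>0$, a stable synchronized cluster exists above a threshold that is
linear in the rate spread, namely
\begin{equation}\label{eq:kc}
  \Kc=\frac{2}{\pi a_1g(0)}.
\end{equation}
\end{enumerate}
The derivation in \cite{lrt} smooths the waveform, separates fast and slow terms
harmonic by harmonic, and invokes an averaging theorem. It continues with a
self-consistency expansion and a spectral analysis of incoherence.

\paragraph{Contributions.}
We replace this chain by three short arguments and identify a clause that cannot be
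proved.
\begin{enumerate}[leftmargin=1.6em,itemsep=3pt]
\item \textbf{The sign law from an overlap.} Over one iteration, a gentle and nearly
linear throttle couples two jobs of nearby rates through the overlap of their compute
windows. This gives all harmonics together, for the discontinuous waveform itself
(Proposition~\ref{prop:sign}).
\item \textbf{Repulsion from volume.} When $a_1<0$, coherence expands phase volume,
and the torus has no room to expand. This proves (i) for every rate distribution,
without linearization, and also at finite $N$ (Proposition~\ref{prop:rep}).
\item \textbf{The Lorentzian threshold from one equation.} An infinite Lorentzian
fleet can be evaluated at a single complex rate. This proves (ii) for that density,
with stability of the order parameter under two explicit classes of perturbations
(Proposition~\ref{prop:lor}).
\item \textbf{A correction.} Statement (ii) is false for some densities that satisfy
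its hypotheses. For every density it holds with a sufficient coupling in place of
\eqref{eq:kc}, stability meaning that the cluster stays confined to an arc
(Proposition~\ref{prop:gen}).
\end{enumerate}

\paragraph{Scope.}
As in \cite{lrt}, the onset results are statements about the first-harmonic model
with a common frustration. The proofs use only textbook facts on differential
equations, integration and holomorphic functions. No result of \cite{lrt} or of the
synchronization literature is assumed.

\paragraph{Outline.}
Section~\ref{sec:prelim} fixes the terms, Section~\ref{sec:model} gives the
reduction, and Section~\ref{sec:analysis} treats the onset.
Sections~\ref{sec:related}--\ref{sec:conclusion} credit the borrowed ideas and record
the limits. Each proposition is proved in full in its own appendix.

%======================================================================
\section{Preliminaries}\label{sec:prelim}

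\subsection{The first-harmonic model and the order parameter}
For $K>0$ and $a_1=\cos\alpha$, the model is
\begin{equation}\label{eq:ks}
  \dot\theta_i=\omega_i+\frac KN\sum_{j=1}^N\sin(\theta_j-\theta_i-\alpha).
\end{equation}
With $\av{\cdot}$ the average over jobs, it reads
\begin{equation}\label{eq:mf}
  \dot\theta=\omega+Kr\sin(\psi-\theta-\alpha),
  \qquad z=re^{\ii\psi}=\av{e^{\ii\theta}}.
\end{equation}
An \emph{infinite fleet} is \eqref{eq:mf} with $(\omega,\theta(0))$ a random pair and
$\av{\cdot}$ the expectation. The interaction is bounded and Lipschitz, so Picard
iteration gives a unique global solution. A rotating frame puts the centre of the
rate density $g$ at $0$. A \emph{kick} adds to $\theta$ a random angle $\xi$
independent of $(\omega,\theta)$.

\subsection{Locked states}
If $r>0$ and $\dot\psi=\Omega$ are constant, then $\vartheta=\theta-\psi+\alpha$
obeys $\dot\vartheta=\omega-\Omega-Kr\sin\vartheta$. Place each job with
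$|\omega-\Omega|\le Kr$ at the rest point with $\cos\vartheta\ge0$, and give the
others their stationary density, proportional to $1/|\dot\vartheta|$. We call the
result a \emph{locked state} if it reproduces its own mean field:
\begin{equation}\label{eq:sc}
  \av{e^{\ii\vartheta}}=re^{\ii\alpha}.
\end{equation}
These are the synchronized states considered in \cite[App.~C]{lrt}.

%======================================================================
\section{From throttled jobs to coupled oscillators}\label{sec:model}

\subsection{Standing assumptions and notation}

\begin{assumption}[One waveform, one cap]\label{ass:model}
Let $\chi$ be the $2\pi$-periodic indicator of the compute window $[0,2\pi\delta)$,
where $0<\delta<1$. The real-valued phases $\varphi_i$ are continuous on
$[-\tau,\infty)$, locally absolutely continuous on $[0,\infty)$, and satisfy for
almost every $t\ge0$
\begin{equation}\label{eq:full}
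  \dot\varphi_i=\omega_i\bigl[1-\eta\,\chi(\varphi_i)\,
  h\bigl(s_0+\Delta P(t-\tau)\bigr)\bigr],
  \qquad \Delta P=A\sum_{j=1}^N\bigl[\chi(\varphi_j)-\delta\bigr],
\end{equation}
with $\omega_i,\eta,A>0$ and $\tau\ge0$. Justification: this is the homogeneous fleet
of \cite{lrt}, with power contrast $A$, mean overshoot $s_0$ and throttle response
$h$.
\end{assumption}

\begin{assumption}[Narrow spread and gentle throttle]\label{ass:small}
There are $\bar\omega,\varepsilon,h'>0$ and $\rho\ge0$ such that, for every $i$, for
$x=0$ and for every value $x$ taken by $\Delta P$,
\[
  |\omega_i-\bar\omega|+\omega_i\eta\,|h(s_0+x)|\le\varepsilon\bar\omega,
  \qquad |h(s_0+x)-h(s_0)-h'x|\le\rho .
\]
Justification: $\varepsilon$ and $\rho$ measure what \cite{lrt} treats as small.
Cost: both appear in the error bound \eqref{eq:err}.
\end{assumption}

\noindent Write $T=2\pi/\bar\omega$ and $\varepsilon_\tau=\varepsilon(1+2\tau/T)$.
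The Fourier amplitudes of $\chi$, the coupling and the effective rates are
\[
  \chi_m=\frac{2|\sin\pi m\delta|}{\pi m},\qquad
  K=\tfrac12N\bar\omega\eta h'A\chi_1^2,\qquad
  \omega_i^{\mathrm{eff}}=\omega_i[1-\eta\delta h(s_0)].
\]

\subsection{Reduction to a generalized Kuramoto system}

\begin{proposition}[Reduced coupling and its sign]\label{prop:sign}
Under Assumptions~\ref{ass:model}--\ref{ass:small}, let
$\theta_i(t)=T^{-1}\int_{-T/2}^{T/2}\varphi_i(t+s)\,\dd s$. For all $t\ge\tau+T/2$ we
have $|\theta_i-\varphi_i|\le\pi\varepsilon_\tau$ and
\begin{gather}
  \dot\theta_i=\omega_i^{\mathrm{eff}}+\frac KN\sum_j\Gamma(\theta_j-\theta_i)+R_i,
  \qquad
  \Gamma(x)=\sum_{m\ge1}\frac{\chi_m^2}{\chi_1^2}
  \sin\Bigl(mx-m\bar\omega\tau-\frac\pi2\Bigr),\label{eq:red}\\
  |R_i|\le\varepsilon_\tau\bigl(2\varepsilon\bar\omega+10K/\chi_1^2\bigr)
  +\omega_i\eta\rho.\label{eq:err}
\end{gather}
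The first harmonic of $\Gamma$ is the coupling of \eqref{eq:ks}, with
$\alpha=\bar\omega\tau+\pi/2$ and $a_1=-\sin(\bar\omega\tau)$. Thus $a_1$ vanishes at
$\tau=0$ and $\tau=T/2$, is negative between them, and is positive for $T/2<\tau<T$.

If $\delta$ and $\bar\omega\tau$ are fixed, $K=O(\varepsilon\bar\omega)$ and
$\eta\rho=O(\varepsilon^2)$, then $\varphi$ stays within $O(\varepsilon)$ of a
solution of \eqref{eq:red} with $R=0$ for a time $O(1/(\varepsilon\bar\omega))$,
uniformly in $N$. Proof in Appendix~\ref{app:sign}.
\end{proposition}

%======================================================================
\section{Analysis}\label{sec:analysis}
This section concerns \eqref{eq:ks}--\eqref{eq:mf}, with $\omega$ now denoting the
effective rate.

\subsection{The incoherent baseline and the repulsive regime}
Independent uniform phases give $r^2$ the mean value $1/N$. The sign of $a_1$
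determines on which side of this baseline the fleet settles.

\begin{proposition}[Repulsion excludes stable coherence]\label{prop:rep}
Let the rates be arbitrary and let $K>0$.
\begin{enumerate}[label=(\alph*),itemsep=2pt]
\item For finite $N$ and Lebesgue-almost all initial phases,
\[
  \limsup_{t\to\infty}\frac1t\int_0^tr^2\le\frac1N\quad\text{if }a_1<0,
  \qquad
  \liminf_{t\to\infty}\frac1t\int_0^tr^2\ge\frac1N\quad\text{if }a_1>0.
\]
\item An infinite fleet with $a_1<0$ has no locked state. If its initial phase has,
given $\omega$, a density at most $M/2\pi$, then
\begin{equation}\label{eq:l2}
  \int_0^\infty r^2\,\dd t\le\frac{\log M}{K|a_1|}
\end{equation}
and $r(t)\to0$. For fixed $K$, $\alpha$ and rate distribution, $\sup_tr(t)\to0$ as
$M\to1$.
\end{enumerate}
Proof in Appendix~\ref{app:rep}.
\end{proposition}

\noindent This is part (i) of the onset theorem. Incoherence is stable by the last
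clause. No coherent motion, steady or not, is stable: a kick uniform on
$[-\sigma,\sigma]$ turns any state into one with $M=\pi/\sigma$, after which $r\to0$
however small $\sigma$ is.

\subsection{Critical coupling of a Lorentzian fleet}

\begin{proposition}[Onset and stability]\label{prop:lor}
Consider an infinite fleet with $g(\omega)=\gamma/[\pi(\omega^2+\gamma^2)]$ and
$a_1>0$, so that $\Kc=2\gamma/a_1$. Put $r_*=\max(0,1-\Kc/K)^{1/2}$.
\begin{enumerate}[label=(\alph*),itemsep=2pt]
\item A locked state exists exactly when $K>\Kc$. It is unique up to rotation and has
$r=r_*$.
\item If this state receives a kick with $\kappa=|\av{e^{\ii\xi}}|>0$, then
$r(t)\to r_*$. Moreover $\sup_t|r(t)-r_*|\to0$ as $\kappa\to1$.
\item If instead any fraction $q\le a_1r_*^3/6$ of its jobs is given arbitrary new
phases, then $|r(t)-r_*|\le5q/(a_1r_*^2)$ for all $t\ge0$.
\item For every $K>0$, if the initial phases are independent of the rates and
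$r(0)>0$, then $r(t)\to r_*$.
\end{enumerate}
Proof in Appendix~\ref{app:lor}.
\end{proposition}

\begin{corollary}[One harmonic at a time]
In an infinite Lorentzian fleet, retain only the $m$-th term of $\Gamma$, and suppose
that $\chi_m\ne0$ and $a^{(m)}=-\sin(m\bar\omega\tau)>0$. Then $m\theta$ has a locked
state exactly when $K>2\gamma\chi_1^2/(\chi_m^2a^{(m)})$, the threshold of
\cite[Prop.~2]{lrt}.
\end{corollary}
\begin{proof}
The phase $m\theta$ obeys \eqref{eq:mf} with half-width $m\gamma$, coupling
$mK\chi_m^2/\chi_1^2$ and frustration $m\bar\omega\tau+\pi/2$.
\end{proof}

\subsection{Beyond the Lorentzian: what fails and what survives}

\begin{proposition}[Other rate distributions]\label{prop:gen}
Let $a_1>0$.
\begin{enumerate}[label=(\alph*),itemsep=2pt]
\item Let $a_1<1$, and let $g$ be the average of two centred Lorentzians of
half-widths $\gamma_1\ne\gamma_2$. There is $K'>\Kc$ such that no locked state exists
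for $K<K'$.
\item In any fleet, finite or infinite, let $S$ contain a fraction at least $1-a_1/8$
of the jobs, with rates in an interval of length $\ell$. Let $d(t)$ be the diameter
of the real-valued phases of $S$. If $K>K_+=12\ell/a_1^2$ and $d(0)<a_1/4$, then for
all $t\ge0$, whatever the other phases are,
\[
  r(t)\ge\frac{a_1}2,\qquad
  d(t)\le d_\infty+(d(0)-d_\infty)e^{-Ka_1t/3},\qquad
  d_\infty=\frac{3\ell}{Ka_1}<\frac{a_1}4 .
\]
\item For any density $g$, a locked state exists whenever the dispersion relation of
incoherence,
\begin{equation}\label{eq:disp}
  \frac12\int\frac{g(\omega)\,\dd\omega}{\lambda-\ii\omega}=\frac{e^{\ii\alpha}}K,
\end{equation}
has a root with $\Re\lambda>0$. This holds for all $K>\Kc$ if $a_1=1$ and $g$ is even
and continuous with $g(0)>0$.
\end{enumerate}
Proof in Appendix~\ref{app:gen}.
\end{proposition}

\noindent The density in (a) is smooth, symmetric and unimodal, with $g''(0)<0$, so
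it refutes part (ii) of the onset theorem as stated. Item (b) recovers the
qualitative content of that part. Every $g$ admits a finite $\ell$, and dilating $g$
multiplies $\ell$, hence $K_+$, by the same factor.

%======================================================================
\section{Related work}\label{sec:related}

\paragraph{Averaging and delay.}
The model, the sign law and the harmonic thresholds are from \cite{lrt}. That a delay
acts as a phase shift at weak coupling is classical \cite{izh}; see \cite{brw} for
higher orders. Averaging over a moving window is the local average of averaging
theory \cite{svm}. We apply it to the delayed solution itself, so that a count of the
time spent near a jump replaces smoothness.

\paragraph{Phase volume and entropy.}
The closest antecedent of Proposition~\ref{prop:rep} is Ha and Ryoo \cite{hr}. For
the unfrustrated model they compute the divergence and deduce that phase-locked
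states on the wrong side of $r=N^{-1/2}$ are unstable, for either sign of the
coupling. The infinite-fleet counterpart is the entropy balance of \cite{bcm,nor}. We
add the frustration and use that the Jacobian has mean one, a step familiar from
fluctuation identities \cite{jar}, to reach motions that are not steady.
Proposition~\ref{prop:gen}(b) is a frustrated version of the majority-cluster
estimate in \cite{hr}.

\paragraph{Lorentzian fleets.}
The Lorentzian threshold goes back to Sakaguchi and Kuramoto \cite{sk}. Evaluation at
a complex rate is due to Ott and Antonsen \cite{oa08}, who also argued that the order
parameter is attracted to their reduced dynamics \cite{oa09}. The role of Poisson
kernels and of the hyperbolic metric is explained in \cite{mms,cem}.
Appendix~\ref{app:lor} is built on these ideas. Its economy lies in the stability
proof, which needs one variance estimate and one comparison of two fleets.

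\paragraph{General densities.}
Dietert and Fernandez \cite{df} review the rigorous stability theory, which rests on
Volterra equations and weighted Fourier norms. Our function $\beta$ appears there up
to conjugation, as does the principle behind Proposition~\ref{prop:gen}(c) for
$\alpha=0$. Omel'chenko and Wolfrum \cite{ow} showed that frustration makes the
transition depend on the shape of a unimodal density, with superposed Lorentzians
among their examples. The phenomenon behind Proposition~\ref{prop:gen}(a) is
therefore theirs; we supply a direct proof that it contradicts \eqref{eq:kc}.

%======================================================================
\section{Discussion}\label{sec:discussion}

\paragraph{What has been removed.}
The reduction needs no smoothing, no averaging theorem and no separate treatment of
the common drive. Part (i) needs no continuity equation, no spectrum and no
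hypothesis on $g$. Stability of the Lorentzian branch needs no linearization about a
singular measure and no theorem on attracting manifolds.

\paragraph{Why the formula is exact for the Lorentzian.}
The real part of \eqref{eq:sc} is
$a_1=K\int_{-1}^1\sqrt{1-x^2}\,g(\Omega+Krx)\,\dd x$. A branch therefore leaves $r=0$
at $K=2a_1/[\pi g(\Omega)]$, with $\Omega$ fixed by the imaginary part. The
derivation in \cite{lrt} places $\Omega$ at the mode of $g$. For the Lorentzian the
value at onset is $\Omega=-\gamma\tan\alpha$, where $g(\Omega)=a_1^2g(0)$, and this
identity is what produces \eqref{eq:kc}.

\paragraph{Limits.}
The higher harmonics of $\Gamma$ have the same order in $\varepsilon$ as the first,
and a Lorentzian has rates outside Assumption~\ref{ass:small}. Passing from
Section~\ref{sec:model} to Section~\ref{sec:analysis} is thus a modelling choice,
inherited from \cite{lrt}. Proposition~\ref{prop:lor} controls the order parameter,
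whereas the longer theory in \cite{df} gives weak convergence of the whole
distribution. The bound $K_+$ is not sharp. We do not prove stability of the states
in Proposition~\ref{prop:gen}(c); for $a_1=1$ and sufficiently regular symmetric
unimodal $g$, see \cite{df}.

%======================================================================
\section{Conclusion}\label{sec:conclusion}
The sign law comes from the overlap of two compute windows, and the repulsive half of
the onset theorem comes from the finite volume of the torus. The attractive half
holds with the threshold \eqref{eq:kc} for Lorentzian fleets. For other fleets a
coupling proportional to the rate spread still sustains a cluster, but $g(0)$ and
$a_1$ alone do not determine the onset.

%======================================================================
\appendix
\section{Reduction by a moving average}\label{app:sign}
This appendix proves Proposition~\ref{prop:sign}.

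\paragraph{The phases are almost straight lines.}
Fix $t\ge\tau+T/2$. The function $s\mapsto\varphi_j(t+s)-\bar\omega s$ is
$\varepsilon\bar\omega$-Lipschitz for $s\ge-t$, and its mean over $|s|\le T/2$ is
$\theta_j(t)$. A point of $[-\tau-T/2,\,T/2]$ lies at mean distance at most
$\tau+T/2$ from the points of this window. For such $s$,
\[
  |\varphi_j(t+s)-\theta_j(t)-\bar\omega s|
  \le\varepsilon\bar\omega(\tau+T/2)=\pi\varepsilon_\tau .
\]
Replacing the phase by this line changes $\chi$ only when the line is within
$\pi\varepsilon_\tau$ of one of the two jumps. That happens during a fraction at most
$2\varepsilon_\tau$ of a period.

\paragraph{Averaging.}
Let a bar denote the mean over $|s|\le T/2$, and put
\[
  I_i=\overline{\chi(\varphi_i(t+s))},\qquad
  I_{ij}=\overline{\chi(\varphi_i(t+s))\,[\chi(\varphi_j(t+s-\tau))-\delta]}.
\]
Both integrands take values in an interval of length $1$. Hence
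$|I_i-\delta|\le2\varepsilon_\tau$ and
$|I_{ij}-C(\theta_j-\theta_i-\bar\omega\tau)|\le4\varepsilon_\tau$, where, by
Parseval's identity,
\[
  C(x)=\frac1{2\pi}\int_0^{2\pi}\chi(v)[\chi(v+x)-\delta]\,\dd v
  =\frac12\sum_{m\ge1}\chi_m^2\cos mx .
\]
Since $-\cos y=\sin(y-\pi/2)$, we have $\Gamma(x)=-2C(x-\bar\omega\tau)/\chi_1^2$.
The mean of \eqref{eq:full} over the window is, up to an error of at most
$\omega_i\eta\rho$,
\[
  \dot\theta_i=\omega_i-\omega_i\eta h(s_0)I_i
  -\frac{2K}{N\chi_1^2}\sum_j\frac{\omega_i}{\bar\omega}I_{ij}.
\]
Replacing $I_i$ by $\delta$ costs at most $2\varepsilon_\tau\varepsilon\bar\omega$.
Each summand differs from $C(\theta_j-\theta_i-\bar\omega\tau)$ by at most
$\varepsilon+4\varepsilon_\tau\le5\varepsilon_\tau$. This proves
\eqref{eq:red}--\eqref{eq:err}.

Finally $C$ is $1/(2\pi)$-Lipschitz, so the reduced vector field is
$2K/(\pi\chi_1^2)$-Lipschitz in the maximum norm. Gronwall's inequality with
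$R=O(\varepsilon^2\bar\omega)$ gives the last assertion. \qed

\section{Phase volume in the repulsive regime}\label{app:rep}
This appendix proves Proposition~\ref{prop:rep}.

\paragraph{Finite fleets.}
The divergence of \eqref{eq:ks} is
\[
  -\frac KN\sum_{i\ne j}\cos(\theta_j-\theta_i-\alpha)=-Ka_1(Nr^2-1).
\]
By Liouville's formula, the Jacobian $J_t$ of the flow satisfies
$\log J_t=-Ka_1\int_0^t(Nr^2-1)$. The flow is a diffeomorphism of the torus, so $J_t$
has mean $1$ for normalized Lebesgue measure. The set $\{J_n>n^2\}$ therefore has
measure at most $n^{-2}$. By Borel--Cantelli, $\limsup n^{-1}\log J_n\le0$ almost
everywhere. This is (a) along the integers, and hence along the reals because $r$ is
bounded.

\paragraph{Infinite fleets.}
In a locked state the resting jobs have $\cos\vartheta\ge0$, and the density of the
others is invariant under $\vartheta\mapsto\pi-\vartheta$. So \eqref{eq:sc} forces
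$a_1\ge0$.

Now hold the function $z(\cdot)$ of a solution fixed. For each $\omega$, equation
\eqref{eq:mf} defines a circle diffeomorphism $\theta(0)\mapsto\theta(t)$ with
derivative $J_t=\exp\bigl(-K\int_0^tr\cos(\psi-\theta-\alpha)\bigr)$. Its uniform
mean is $1$, so $\av{J_t}\le M$. Since $\av{\cos(\psi-\theta-\alpha)}=ra_1$, Jensen's
inequality gives
\[
  K|a_1|\int_0^tr^2=\av{\log J_t}\le\log M,
\]
which is \eqref{eq:l2}. Also $|z(t+s)-z(t)|\le\av{\min(2,(|\omega|+K)|s|)}$, which
tends to $0$ with $s$ independently of $t$ and of the initial phases. Thus
$r(t)\ge c>0$ forces $\int_t^\infty r^2\ge c'$, where $c'>0$ depends only on $c$, $K$
and the rate distribution. Both remaining claims follow from \eqref{eq:l2}. \qed

\section{The Lorentzian fleet at one complex rate}\label{app:lor}
This appendix proves Proposition~\ref{prop:lor}. We use Poisson's formula in two
forms.
\begin{itemize}[leftmargin=1.4em,itemsep=1pt]
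\item Let $\mu_b$ be the law on the unit circle with density proportional to
$|w-b|^{-2}$ if $|b|<1$, and the point mass at $b$ if $|b|=1$. Then
$\int F\,\dd\mu_b=F(b)$ for $F$ holomorphic near the closed disc.
\item For the Lorentzian, $\int Fg\,\dd\omega=F(\ii\gamma)$ if $F$ is bounded and
continuous on $\Im\omega\ge0$ and holomorphic inside.
\end{itemize}

\paragraph{Locked states.}
For $\Im x\ge0$, the equation
\begin{equation}\label{eq:beta}
  \beta^{-1}-\beta=-2\ii x
\end{equation}
has exactly one root $\beta(x)$ with $|\beta|\le1$ and $\Re\beta\ge0$. For real $x$
this is seen from the roots $\ii x\pm\sqrt{1-x^2}$. For $\Im x>0$, the roots have
product $-1$ and satisfy $(|\beta|^{-2}-1)\Re\beta=2\Im x>0$, so exactly one lies in
the open disc, and it has positive real part. The function $\beta$ is continuous by
uniqueness, and holomorphic for $\Im x>0$, where the root is simple.

In a locked state, the law of $e^{\ii\vartheta}$ given $\omega$ is $\mu_{\beta(x)}$
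with $x=(\omega-\Omega)/(Kr)$. This is immediate for $|x|\le1$. For $|x|>1$ we have
$\beta=\ii c$ with $c$ real and $1+c^2=2xc$, so
$|e^{\ii\vartheta}-\beta|^2=2c(x-\sin\vartheta)$ is proportional to
$|\dot\vartheta|$. For any density $g$, condition \eqref{eq:sc} therefore reads
\begin{equation}\label{eq:scbeta}
  re^{\ii\alpha}=\int\beta\Bigl(\frac{\omega-\Omega}{Kr}\Bigr)g(\omega)\,\dd\omega .
\end{equation}
For the Lorentzian the right side is $\beta((\ii\gamma-\Omega)/(Kr))$. By
\eqref{eq:beta}, the condition is equivalent to $r<1$ together with
$K(e^{-\ii\alpha}-r^2e^{\ii\alpha})=2(\gamma+\ii\Omega)$. The real part says
$r^2=1-\Kc/K$, and the imaginary part determines $\Omega$. This proves (a).

\paragraph{Contraction.}
Given any solution of \eqref{eq:mf}, put $u=e^{-\ii\alpha}z$. Then
$w=e^{\ii\theta}$ obeys
\begin{equation}\label{eq:ric}
  \dot w=\ii\omega w+\tfrac K2(u-\bar uw^2).
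\end{equation}
Keep $u(\cdot)$ fixed, and allow $y=\Im\omega\ge0$ and $|w(0)|\le1$. For two
solutions $w,\tilde w$ with the same $\omega$,
\begin{align}
  \tfrac{\dd}{\dd t}(1-|w|^2)&=2y|w|^2-K\Re(\bar uw)\,(1-|w|^2),\label{eq:mod}\\
  \tfrac{\dd}{\dd t}|w-\tilde w|^2
  &=-\bigl[2y+K\Re(\bar uw)+K\Re(\bar u\tilde w)\bigr]\,|w-\tilde w|^2.\notag
\end{align}
By the first identity, the closed and the open unit disc are forward invariant. So
the solution $W_t(\omega,w(0))$ exists for all $t\ge0$, and it is holomorphic in both
arguments because \eqref{eq:ric} is. In the open disc the two identities give
\begin{equation}\label{eq:contr}
  |w-\tilde w|^2\le Q(t):=\frac{|w-\tilde w|^2}{(1-|w|^2)(1-|\tilde w|^2)}
  \le e^{-2yt}Q(0).
\end{equation}
Suppose that $w(0)$ has law $\mu_{B(\omega)}$ given $\omega$, where $B$ is continuous
on $\Im\omega\ge0$, holomorphic inside, and $|B|\le1$. The two Poisson formulas yield
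\begin{equation}\label{eq:eval}
  \av{w(t)}=\int W_t(\omega,B(\omega))\,g(\omega)\,\dd\omega
  =W_t(\ii\gamma,B(\ii\gamma))=:b(t).
\end{equation}
The locked state has this form, with a function $B_*$ such that
$|B_*(\ii\gamma)|=r_*$.

\paragraph{Kicks and independent phases.}
Condition on $\xi$. In case (b) apply \eqref{eq:eval} with $B=e^{\ii\xi}B_*$. In case
(d) apply it with $B=e^{\ii\xi}$, where $\xi=\theta(0)$. In both cases $z=\av b$,
where $b$ is random through $\xi$ and solves \eqref{eq:ric} at $\omega=\ii\gamma$.
Average that equation and write $\av{b^2}=z^2+\av{(b-z)^2}$. This gives
\begin{equation}\label{eq:logistic}
  \frac{\dd}{\dd t}r^2=Kr^2\Bigl[a_1\Bigl(1-\frac{\Kc}K-r^2\Bigr)+E(t)\Bigr],
  \qquad |E|\le V:=\av{|b-z|^2}.
\end{equation}
We have $V=\frac12\av{|b-\tilde b|^2}$ for an independent copy $\tilde b$. By
\eqref{eq:mod}, $W_1(\ii\gamma,\cdot)$ maps the closed disc into the open disc, hence
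onto a compact subset of it. Applying \eqref{eq:contr} from time $1$ gives $V\to0$.

The bracket in \eqref{eq:logistic} is bounded, so $r$ stays positive. Fix $c>0$. Once
$V<a_1c/2$, the function $\log r^2$ falls at rate at least $Ka_1c/2$ while
$r^2>r_*^2+c$, and rises at least as fast while $r^2<r_*^2-c$. Hence $r\to r_*$.

In case (b), \eqref{eq:contr} applies from time $0$ and gives
$V\le e^{-2\gamma t}(1-\kappa^2)/(1-r_*^2)^2$. The first term of the bracket pushes
$r$ toward $r_*$, and $r(0)=\kappa r_*$. Therefore
$|\log(r^2/r_*^2)|\le|\log\kappa^2|+K\int_0^\infty V$, which tends to $0$ as
$\kappa\to1$. This proves (b) and (d).

\paragraph{Displacing a fraction of the jobs.}
Let $q>0$. Evolve the original phases in the field $u$ of the perturbed fleet. Their
mean is $b(t)$ from \eqref{eq:eval}, with $B=B_*$. They coincide with the true phases
outside a fraction $q$, so $|z-b|\le2q$. By \eqref{eq:mod}, while $b\ne0$,
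\[
  \Bigl|\frac{\dd|b|}{\dd t}-\frac{Ka_1}2|b|\,(r_*^2-|b|^2)\Bigr|\le Kq .
\]
Put $D=3q/(a_1r_*^2)\le r_*/2$. At $|b|=r_*\pm D$ the restoring term has size at
least $\frac38Ka_1r_*^2D>Kq$. So $|b|$ stays within $D$ of $r_*$, and
$|r-r_*|\le D+2q\le5q/(a_1r_*^2)$. This proves (c). \qed

\section{Other rate distributions}\label{app:gen}
This appendix proves Proposition~\ref{prop:gen}.

\paragraph{The counterexample.}
Define $\gamma$ by $2/\gamma=1/\gamma_1+1/\gamma_2$, so that $\Kc=2\gamma/a_1$. Given
a locked state, put $b_k=\beta((\ii\gamma_k-\Omega)/(Kr))$ and
$c_k=b_k/(re^{\ii\alpha})$. Equations \eqref{eq:scbeta} and \eqref{eq:beta} give
\begin{equation}\label{eq:two}
  c_1+c_2=2,\qquad 2(\gamma_k+\ii\Omega)\,c_k=Ke^{-\ii\alpha}(1-b_k^2).
\end{equation}
Their real parts are $\Re(b_1+b_2)=2ra_1$ and
$(|b_k|^{-2}-1)\Re b_k=2\gamma_k/(Kr)$. Combine these, use $1/(1-s)\ge1+s$, and
complete the square with $c_1+c_2=2$:
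\[
  Ka_1=\sum_k\frac{\gamma_k|c_k|^2}{1-|b_k|^2}
  \ge2\gamma+\sum_k\gamma_k\Bigl|c_k-\frac\gamma{\gamma_k}\Bigr|^2
  +\sum_k\gamma_k|c_kb_k|^2 .
\]
Thus $K\ge\Kc$. Along any sequence of locked states with $K\to\Kc$ we would have
$c_k\to\gamma/\gamma_k$ and $b_k\to0$. Then \eqref{eq:two} would give
$\Omega\to-\gamma_k\tan\alpha$ for both $k=1$ and $k=2$. This is impossible, since
$\gamma_1\ne\gamma_2$ and $\tan\alpha\ne0$. This proves (a).

\paragraph{A stable cluster.}
Take two jobs of $S$, with phase difference $x=\theta-\theta'$ and midpoint $m$. By
\eqref{eq:mf},
\[
  \dot x=\omega-\omega'-2K\sin(x/2)\,G,\qquad G=r\cos(\psi-m-\alpha).
\]
Here $G$ is the fleet average of $\cos(\,\cdot-m-\alpha)$. While $d\le a_1/4$, this
cosine is at least $3a_1/4$ on $S$ and at least $-1$ elsewhere. So
$r\ge G\ge3a_1/4-2(a_1/8)=a_1/2$. Since $\sin(|x|/2)\ge|x|/3$ in this range, we get
$\frac{\dd}{\dd t}|x|\le\ell-Ka_1|x|/3$ almost everywhere. Integrating and taking the
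supremum over pairs gives the stated bound on $d$. That bound never exceeds
$\max(d(0),d_\infty)<a_1/4$, so the continuous function $d$ never reaches $a_1/4$.
This proves (b).

\paragraph{Existence from instability.}
For $p>0$ and $\Re\lambda\ge0$, let
$F_p(\lambda)=p^{-1}\int\beta((\omega+\ii\lambda)/p)\,g(\omega)\,\dd\omega$. This
function is jointly continuous, and holomorphic for $\Re\lambda>0$. By
\eqref{eq:beta}, its integrand satisfies
\[
  \frac\beta p=\frac{1-\beta^2}{2(\lambda-\ii\omega)},\qquad
  \frac{|\beta|}p\le\min\Bigl(\frac1p,\frac1{|\lambda-\ii\omega|}\Bigr).
\]
As $p\to0$, $F_p$ therefore tends to the left side of \eqref{eq:disp}, locally
uniformly on $\Re\lambda>0$. All these functions tend to $0$ as $\lambda\to+\infty$,
so none is identically $e^{\ii\alpha}/K$. By Hurwitz's theorem,
$F_p=e^{\ii\alpha}/K$ has a root for small $p$.

The displayed bound shows that there is no root for $p>K$, and that roots stay
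bounded when $p$ stays away from $0$. So there is a largest $p$ with a root. That
root has $\Re\lambda=0$, since otherwise Hurwitz's theorem would continue it to
larger $p$. Writing $\lambda=\ii\Omega$ and $r=p/K$ gives \eqref{eq:scbeta}.

If $g$ is even and continuous, the left side of \eqref{eq:disp} is real for
$\lambda>0$, with limits $\pi g(0)/2$ at $0$ and $0$ at infinity. For $a_1=1$ and
$K>\Kc$ it therefore takes the value $1/K$. This proves (c). \qed

%======================================================================
\end{document}
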